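# Computing Joint Chance Constrained Control Policies to $p$ Bits in Polynomial Time for Smooth Noise in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmid et al. reduced finite-horizon optimal control under a joint chance constraint to a bisection over Dynamic Programming recursions. On continuous spaces these recursions cannot in general be executed exactly, and gridding them takes time exponential in the number $p$ of correct bits. We prove a version of their theorem that counts bit operations. It covers systems of fixed dimension with semialgebraic state, input and safe sets, bounded inputs, nondegenerate Gaussian noise, and drift and costs that are bounded, piecewise analytic and efficiently computable. Suppose the required safety lies $\sigma>0$ below the best achievable one. We compute an exactly feasible mixture of two deterministic Markov policies, and a multiplier with duality gap at most $2^{-p}$, in time polynomial in the horizon, $p$ and $\log(1/\sigma)$. The main tool is a polynomial-time, high-precision algorithm for volumes of semialgebraic sets in fixed dimension.

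## I. Introduction

A joint chance constraint requires a stochastic system to stay in a safe set throughout a mission with probability at least $\alpha$. Schmid, Fochesato, Li, Sutter and Lygeros [1], building on Ono et al. [2], showed how to minimize an expected cost under such a constraint on continuous spaces. They append one bit to the state, after which Dynamic Programming (DP) minimizes the Lagrangian. Their main theorem [1, Thm. 3.9] gives strong duality when a least feasible multiplier exists, and two deterministic Markov policies suffice for the optimal mixture. Bisection reaches accuracy $2^{-p}$ with a number of DP recursions linear in $p$, by a bound that [1] credits to Pfeiffer.

This count treats an exact recursion over a continuum of states as one step. Later work adds linear programming formulations [3], infinite horizons with learned value functions [4], and structural results for several constraints on Borel spaces [5], [6]. Quantitative guarantees for executing the recursion come from gridding [7]. In particular, [8, Thm. III.2] bounds the loss of safety by a multiple of the grid width. Certifying $p$ bits in this way takes exponentially many cells. For data that are only Lipschitz and are accessed by evaluation, exponential effort is unavoidable even without constraints [9].

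Smoother noise suggests a remedy, because the expected cost-to-go is then close to a polynomial of low degree. This observation is used in reinforcement learning [10]. Together with explicit location of the switching point, a Fourier version of it gives exponential convergence in one-dimensional optimal stopping [11]. The value function itself, however, has jumps and kinks. In several dimensions these lie on unknown hypersurfaces, and every DP step integrates across them.

We resolve this integration problem. To our knowledge, this gives the first running time polynomial in $p$ for the problem of [1] on multidimensional continuous spaces. The key results, all for fixed dimension, are as follows.

1. **Computation of policies.** For semialgebraic sets, bounded efficiently approximable data, and nondegenerate Gaussian or analytic noise densities, we compute a feasible $2^{-p}$-optimal mixture of two deterministic Markov policies. The time is polynomial in the horizon $N$, in $p$, and in $\log(1/\sigma)$, where $\sigma>0$ is the safety margin (Theorem 4.1, Corollary 5.2).
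2. **Several constraints.** Given a positive margin, the same holds for $m$ joint chance constraints, with $m+1$ policies and time also polynomial in $2^m$ (Theorem 4.2).
3. **High-precision integration.** The volume of a semialgebraic subset of the unit cube can be computed to $p$ bits in time polynomial in $p$ and in the size of its description (Theorem 3.2).

Our assumptions on the noise are stronger than those of [1]. In return, we need neither an exact DP oracle nor attainment of any optimum, and the guarantees hold for the original continuous system. The degree of the polynomial running time grows rapidly with the dimension, so these are complexity results and we do not claim a practical method.

**Notation.** We write $[N]=\{0,\dots,N\}$, $\mathbb 1_{\mathcal A}$ for an indicator function, and $\mathrm{vol}_d$ for Lebesgue measure on $\mathbb R^d$. For a multi-index $\nu$, $z^\nu$ is the associated monomial. The map $\mathrm{clip}_B$ projects $\mathbb R$ onto $[0,B]$. Logarithms have base two, and time means bit operations.

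## II. Preliminaries and Problem Formulation

**Markov Decision Processes.** Consider a system with state space $\mathcal X$, input space $\mathcal U$, safe set $\mathcal A\subseteq\mathcal X$, horizon $N\ge1$, and Borel costs $\ell_0,\dots,\ell_N$. Let $\Pi$ be the set of stochastic causal policies. A mixture draws one of finitely many policies at time zero and then follows it. As in [1], mixtures are identified with elements of $\Pi$. For a given initial state $x_0$, put

$$C^\pi=\mathbb E^\pi\Big[\ell_N(x_N)+\sum_{k=0}^{N-1}\ell_k(x_k,u_k)\Big],\qquad V^\pi=\mathbb P^\pi(x_k\in\mathcal A\ \text{for all }k\in[N]).$$

**Semialgebraic Data.** A semialgebraic set is given by a Boolean combination of sign conditions on integer polynomials. A semialgebraic function is given by its graph and may be discontinuous. The *size* of either is the bit length of its description. Polynomials are written densely, so the size also bounds their degrees. The standard facts (F1)–(F5) used below are stated in the Appendix.

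**Assumption 1.** The sets $\mathcal X\subseteq\mathbb R^{d_x}$, $\mathcal U\subseteq\mathbb R^{d_u}$ and $\mathcal A$ are semialgebraic, and $\mathcal U$ is nonempty and bounded. The costs take values in $[0,1]$. The dynamics are
$$x_{k+1}=g(y_k),\qquad y_k\sim\rho(y\,|\,x_k,u_k)\,dy,$$
with a semialgebraic map $g:\mathbb R^{d_y}\to\mathcal X$ and a Borel density $\rho$. The dimensions are fixed.

The map $g$ can describe saturation at the boundary of $\mathcal X$. Other bounded costs are covered by rescaling. The algorithm sees the density and the costs only through approximations of the following form.

**Definition 2.1 (Model).** An $\eta$-model consists of

- semialgebraic functions $\hat\ell_k$ with values in $[0,1]$ and $|\hat\ell_k-\ell_k|\le\eta$ for $k\in[N]$;
- a semialgebraic map $\hat f:\mathcal X\times\mathcal U\to[-1,1]^{d_z}$;
- a rational box $Y\subset\mathbb R^{d_y}$, integers $K,G$, and semialgebraic functions $\rho_\nu:\mathbb R^{d_y}\to[-G,G]$ for $|\nu|\le K$ that vanish outside $Y$;

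such that
$$\int\Big|\rho(y|x,u)-\sum_{|\nu|\le K}\rho_\nu(y)\hat f(x,u)^\nu\Big|\,dy\le\eta\qquad\text{for all }(x,u).\tag{1}$$

**Assumption 2.** For a fixed $d_z$, some algorithm returns a $2^{-n}$-model for horizon $N$ in time $\tau(N,n)$.

We take $\tau$ to be nondecreasing in $n$, and at least $N+n$ plus the sizes of $\mathcal X,\mathcal U,\mathcal A,g$. Section V shows that $\tau$ is polynomial for Gaussian and analytic noise.

**Problem Formulation.** Given $\alpha\in[0,1]$, we wish to solve
$$C^\star=\inf_{\pi\in\Pi}\{C^\pi:\ V^\pi\ge\alpha\}.\tag{2}$$
Let $\overline V=\sup_\pi V^\pi$ and call $\sigma=\overline V-\alpha$ the *safety margin*. For $\lambda\ge0$ define
$$L_\lambda^\pi=C^\pi+\lambda(1-V^\pi),\qquad L_\lambda^\star=\inf_{\pi\in\Pi}L^\pi_\lambda,\qquad q(\lambda)=L^\star_\lambda-\lambda(1-\alpha).$$
Then $q$ is the dual function of (2), and $q(\lambda)\le C^\star$.

## III. Joint Chance Constrained Dynamic Programming in Finite Precision

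We first show how to integrate semialgebraic functions. We then use this to run the recursion of [1] so that the descriptions of the value functions do not grow from one stage to the next.

### A. Integration Framework

For a *fixed* compact semialgebraic set, Lairez, Mezzarobba and Safey El Din [12] compute the volume in time essentially linear in the number of digits. Our sets have degrees that grow with the precision, so we need a bound that is polynomial in the description as well.

We grade a mesh towards complex singularities, as in Yomdin's analytic parametrization [13]. We control algebraic functions through values they omit, an idea also found in the complex cells of Binyamini and Novikov [14].

**Lemma 3.1 (Quadrature).** Given $p\ge1$, one can compute in time polynomial in $p$ rational nodes $t_j\in(0,1)$ and rational weights $w_j$ with the following property. Let $h:(0,1)\to\mathbb R$. Suppose that for every $t\in(0,1)$, $h$ extends holomorphically to the disc of radius $\frac12\min(t,1-t)$ about $t$, with modulus at most $B$. Then
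$$\Big|\int_0^1h(t)\,dt-\sum_jw_jh(t_j)\Big|\le B2^{-p}.$$

*Proof.* Discarding the two end intervals of length $2^{-p-2}$ costs at most $B2^{-p-1}$. Cover the rest by the intervals $[2^{-i-1},2^{-i}]$, $i=1,\dots,p+1$, and their reflections about $1/2$. Split each into four equal parts.

Every resulting interval $I$ satisfies $4|I|\le\min(t,1-t)$ for $t\in I$. Cauchy's estimate therefore gives $|h^{(r)}|/r!\le B(2|I|)^{-r}$ on $I$.

Interpolate $h$ at $r=p+1$ equally spaced points of $I$. By the Lagrange remainder formula, the error on $I$ is at most $B(2|I|)^{-r}|I|^r=B2^{-p-1}$. Integrating the interpolants gives the rule. Its weights are integrals of Lagrange polynomials with rational nodes, and are computed exactly in polynomial time. ∎

**Theorem 3.2 (Volumes).** Fix $d$. Given a semialgebraic set $S\subseteq[0,1]^d$ and $p$, one can compute a rational number within $2^{-p}$ of $\mathrm{vol}_d(S)$ in time polynomial in $p$ and the size of $S$.

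*Proof.* For $d=1$, isolate the real roots of the defining polynomials, approximate them, and add the lengths of the intervals that belong to $S$.

For $d\ge2$, we approximate $\mathrm{vol}_d(S)$ by a linear combination of polynomially many volumes in dimension $d-1$. Use coordinates $(x,y,z)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, where $x$ is absent if $d=2$.

*Step 1: Decomposition.* Multiply $z(z-1)$ by all nonzero polynomials in the description of $S$. Take the squarefree part, and remove the factors $z-2$ and $z-3$ if they occur. Call the result $P$, and let $D$ be its degree in $z$. Set
$$R(x,y)=\mathrm{lc}_z(P)\cdot\mathrm{disc}_z(P)\cdot P(x,y,2)\cdot P(x,y,3),$$
where $\mathrm{lc}_z$ is the leading coefficient and $\mathrm{disc}_z$ the discriminant. All four factors are nonzero polynomials. Define
$$\Gamma=\{(x,y)\in\mathbb R^{d-1}:\ R(x,y+\mathrm is)=0\text{ for some }s\in\mathbb R\}.$$

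Separating real and imaginary parts and applying (F1) computes $\Gamma$ in polynomial time. For almost every $x$ the polynomial $R(x,\cdot)$ is nonzero, so the fibre of $\Gamma$ over $x$ is finite. Hence $\Gamma$ is a null set.

By (F2), compute a cylindrical decomposition adapted to $\Gamma$ and $[0,1]^{d-1}$. Its open cells inside the cube avoid $\Gamma$ and cover the cube up to a null set. Each has the form
$$E=\{(x,y):x\in E',\ a(x)<y<b(x)\},\qquad0\le a<b\le1.$$

*Step 2: The fibre length is analytic.* Fix such a cell and $x\in E'$, and write $a=a(x)$, $b=b(x)$. Since $E$ avoids $\Gamma$, the polynomial $R(x,\cdot)$ has no zero in the strip
$$\Omega=\{\zeta\in\mathbb C:a<\operatorname{Re}\zeta<b\}.$$
Thus $P(x,\zeta,\cdot)$ has $D$ simple roots for every $\zeta\in\Omega$, and none equals $2$ or $3$. The strip is simply connected, so these roots form $D$ holomorphic functions on $\Omega$. Two of them are the constants $0$ and $1$.

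On the real interval $(a,b)$ the roots never meet, and nonreal roots occur in conjugate pairs. Each root is therefore real everywhere or nowhere on $(a,b)$, and the real roots keep their order. Let $0=\xi_0<\dots<\xi_r=1$ be those with values in $[0,1]$.

The band $\{(y,z):a<y<b,\ \xi_{l-1}(y)<z<\xi_l(y)\}$ is connected, and $(z-2)(z-3)P(x,y,z)$ has no zero on it. Every polynomial defining $S$ consequently has constant sign there. The length $h_x(y)$ of $\{z:(x,y,z)\in S\}$ thus satisfies
$$h_x(y)=\sum_{l\in\mathcal I}\big(\xi_l(y)-\xi_{l-1}(y)\big),\qquad a<y<b,\tag{3}$$
for an index set $\mathcal I$ that does not depend on $y$.

*Step 3: A uniform bound.* For $y\in(a,b)$, the open disc about $y$ of radius $\min(y-a,b-y)$ lies in $\Omega$. On it $\xi_l-2$ omits the values $0$ and $1$, and $|\xi_l(y)-2|\le2$. Schottky's theorem (F4) gives an absolute constant $\kappa$ such that $|\xi_l|\le\kappa$ on the concentric disc of half the radius.

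By (3), the function $t\mapsto h_x(a+t(b-a))$ satisfies the hypothesis of Lemma 3.1 with $B=2D\kappa$. This bound does not depend on $x$ or $E$. Take the rule of precision $p+1+\lceil\log(2D\kappa)\rceil$. Then
$$\Big|\int_a^bh_x(y)\,dy-\sum_jw_j\,(b-a)\,h_x\big(a+t_j(b-a)\big)\Big|\le(b-a)2^{-p-1}.\tag{4}$$

*Step 4: Reduction of the dimension.* The term multiplying $w_j$ in (4) is the length of the fibre over $x$ of
$$S_{E,j}=\Big\{\big(x,(b(x)-a(x))z\big):\ x\in E',\ \big(x,\ a(x)+t_j(b(x)-a(x)),\ z\big)\in S\Big\}\subseteq[0,1]^{d-1}.$$
The endpoints $a,b$ over $x\in E'$ are defined by the formula
$$a<b\ \land\ \forall y\,[(x,y)\in E\Leftrightarrow a<y<b].$$
Hence $S_{E,j}$ is defined with a bounded number of quantifiers, and (F1) computes it in polynomial time. Integrating (4) over $E'$ and summing over the cells, whose volumes add up to one, gives
$$\Big|\mathrm{vol}_d(S)-\sum_{E,j}w_j\,\mathrm{vol}_{d-1}(S_{E,j})\Big|\le2^{-p-1}.$$

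There are polynomially many terms, and $W=1+\sum_{E,j}|w_j|$ has polynomially bounded logarithm. By induction on $d$, compute each volume to accuracy $2^{-p-1}/W$. Since $d$ is fixed, the total time is polynomial. ∎

It matters that the terms in Step 4 are integrated separately. Their sum is also a semialgebraic function of $x$, but its degree could be exponential.

**Corollary 3.3 (Integrals).** In fixed dimension, let $\phi$ be a semialgebraic function on a rational box $Y$, with a given rational bound on $|\phi|$. Then $\int_Y\phi$ can be computed to accuracy $2^{-p}$ in time polynomial in $p$ and the size of these data.

*Proof.* The integral is the volume of $\{(y,z):0<z<\phi(y)\}$ minus that of $\{(y,z):\phi(y)<z<0\}$. Rescale both sets into the unit cube. The scale factor has polynomial bit length, so Theorem 3.2 applies with polynomially many extra bits. ∎

### B. Lagrangian Recursion

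We use the augmentation of [1]:
$$\tilde x_k=(x_k,b_k)\in\tilde{\mathcal X}=\mathcal X\times\{0,1\},\qquad b_0=\mathbb 1_{\mathcal A}(x_0),\qquad b_{k+1}=b_k\mathbb 1_{\mathcal A}(x_{k+1}).$$
Then $V^\pi=\mathbb E^\pi[b_N]$. The one-step expectation of a bounded Borel function $\phi$ on $\tilde{\mathcal X}$ is
$$(T\phi)(x,b,u)=\int\phi_b(y)\rho(y|x,u)\,dy,\qquad\phi_b(y)=\phi\big(g(y),\,b\mathbb 1_{\mathcal A}(g(y))\big).$$

**Lemma 3.4 (Expectations of Bounded Size).** Let an $\eta$-model with $\eta=2^{-n}$, a rational $B\ge1$, and a semialgebraic $\phi:\tilde{\mathcal X}\to[0,B]$ be given. In time polynomial in $n$ and their sizes, one can compute rational polynomials $\Phi_0[\phi]$ and $\Phi_1[\phi]$ with
$$\big|\Phi_b[\phi](\hat f(x,u))-(T\phi)(x,b,u)\big|\le2B\eta\qquad\text{for all }x,b,u.$$
Their size is polynomial in $n$, $\log B$ and the size of the model, *independently of the size of $\phi$*.

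*Proof.* Put $I_{b,\nu}=\int_Y\phi_b\rho_\nu$. By (1), $\sum_\nu I_{b,\nu}\hat f^\nu$ is within $B\eta$ of $T\phi$. Each integrand is semialgebraic, is computable by (F1), and is bounded by $BG$.

Let $r$ be the number of multi-indices. Use Corollary 3.3 and rounding to obtain dyadic numbers $\hat I_{b,\nu}$ within $\eta/r$ of $I_{b,\nu}$, each with $O(n+\log r)$ fractional bits. Set $\Phi_b[\phi](z)=\sum_\nu\hat I_{b,\nu}z^\nu$. Since $|\hat f^\nu|\le1$, the additional error is at most $\eta\le B\eta$.

The degree is at most $K$, and $|\hat I_{b,\nu}|\le BG\,\mathrm{vol}(Y)+1$. This proves the size bound. ∎

**Proposition 3.5 (Nearly $\lambda$-Optimal Deterministic Policies).** Let Assumptions 1 and 2 hold, and let $x_0$, $\lambda\ge0$ and $\varepsilon\in(0,1]$ be rational. Put $B=N+1+\lambda$ and $n=\lceil\log(9NB/\varepsilon)\rceil$. One can compute a semialgebraic deterministic Markov policy $\pi_\lambda$ on $\tilde{\mathcal X}$ and rationals $l_\lambda,v_\lambda$ with
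$$L_\lambda^{\pi_\lambda}\le L^\star_\lambda+\varepsilon,\qquad|l_\lambda-L^\star_\lambda|\le\varepsilon,\qquad v_\lambda\le V^{\pi_\lambda}\le v_\lambda+\varepsilon.$$
The time is polynomial in $\tau(N,n)$ and the bit lengths of $x_0,\lambda,\varepsilon$.

*Proof.* Take an $\eta$-model with $\eta=2^{-n}$. Starting from $\hat J_N(x,b)=\hat\ell_N(x)+\lambda(1-b)$, define
$$\begin{aligned}\hat Q_k(x,b,u)&=\mathrm{clip}_{B-k}\Big(\hat\ell_k(x,u)+\Phi_b[\hat J_{k+1}](\hat f(x,u))\Big),\\ \hat J_k(x,b)&=\inf_{u\in\mathcal U}\hat Q_k(x,b,u).\end{aligned}\tag{5}$$
Use (F3) to choose $\mu_k(x,b)$ from the nonempty set $\{u\in\mathcal U:\hat Q_k(x,b,u)\le\hat J_k(x,b)+\eta\}$. Let $\pi_\lambda=(\mu_0,\dots,\mu_{N-1})$. Semialgebraic maps are Borel, so this is an admissible policy.

*Running time.* The functions $\hat Q_k,\hat J_k,\mu_k$ are defined from the model, the system data, $B$, and the two polynomials $\Phi_b[\hat J_{k+1}]$, using a bounded number of quantifiers. The size bound for these polynomials does not involve the size of $\hat J_{k+1}$. By (F1), one polynomial bound on size and time therefore holds at all $N$ stages.

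*Optimality.* The function $\hat J_{k+1}$ takes values in $[0,B-k-1]$, so $\ell_k+T\hat J_{k+1}$ takes values in $[0,B-k]$. Clipping thus cannot increase the error, and
$$|\hat Q_k-\ell_k-T\hat J_{k+1}|\le\eta+2B\eta\le3B\eta.$$
For every $\pi\in\Pi$ it follows that
$$\mathbb E^\pi\big[\ell_k(x_k,u_k)+\hat J_{k+1}(\tilde x_{k+1})-\hat J_k(\tilde x_k)\big]\ge-3B\eta.$$
For $\pi_\lambda$, the same expectation is at most $3B\eta+\eta$. Sum over $k$ and use $|\hat\ell_N-\ell_N|\le\eta$ to obtain
$$\hat J_0(\tilde x_0)-4NB\eta\le L^\star_\lambda\le L_\lambda^{\pi_\lambda}\le\hat J_0(\tilde x_0)+5NB\eta.$$
This gives the first claim. The second follows by taking for $l_\lambda$ a rational within $\eta$ of the algebraic number $\hat J_0(\tilde x_0)$.

*Safety.* Set $\hat V_N(x,b)=b$ and
$$\hat V_k(x,b)=\mathrm{clip}_1\Big(\Phi_b[\hat V_{k+1}]\big(\hat f(x,\mu_k(x,b))\big)\Big).$$
The sizes stay bounded for the same reason as before. Each step adds an error of at most $2\eta$, and $T$ is nonexpansive in the supremum norm. Hence $|\hat V_0(\tilde x_0)-V^{\pi_\lambda}|\le2N\eta$. Approximate $\hat V_0(\tilde x_0)$ to within $\eta$ and subtract $3N\eta$. The result $v_\lambda$ satisfies $v_\lambda\le V^{\pi_\lambda}\le v_\lambda+6N\eta$. ∎

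## IV. Algorithmic Solution

### A. Feasibility Check

Suppose $\sigma>0$. With zero costs and $\lambda=1$ we have $L_1^\star=1-\overline V$, so Proposition 3.5 approximates $\overline V$. For $j=1,2,\dots$, compute an estimate of accuracy $2^{-j}$, and stop once it is at least $\alpha+2^{1-j}$.

Stopping implies $\sigma\ge2^{-j}$, and it occurs at the latest when $3\cdot2^{-j}\le\sigma$. The final value $\sigma_0=2^{-j}$ therefore satisfies
$$\sigma/6<\sigma_0\le\sigma.\tag{6}$$

### B. Bisection Algorithm

The outer loop is that of [1], [2], with one change: it mixes according to the lower estimates $v_\lambda$. This yields exact feasibility. The estimates need not be monotone in $\lambda$.

> **Algorithm 1.**
>
> 1. Compute $\sigma_0$. Set $\varepsilon=2^{-p-2}$ and $\Lambda=(N+3)/\sigma_0$. All further calls to Proposition 3.5 use accuracy $\varepsilon/\Lambda$.
> 2. If $v_0\ge\alpha$, return $\pi_{\rm mix}=\pi_0$ and $\lambda=0$.
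> 3. Set $[\underline\lambda,\overline\lambda]=[0,\Lambda]$. While $\overline\lambda-\underline\lambda>\varepsilon$, evaluate the midpoint $\lambda'$. Replace $\overline\lambda$ by $\lambda'$ if $v_{\lambda'}\ge\alpha$, and replace $\underline\lambda$ by $\lambda'$ otherwise.
> 4. Return $\lambda=\overline\lambda$ and the mixture $\pi_{\rm mix}$ that draws $\pi_{\overline\lambda}$ with probability $\theta=(\alpha-v_{\underline\lambda})/(v_{\overline\lambda}-v_{\underline\lambda})$ and $\pi_{\underline\lambda}$ otherwise.

**Theorem 4.1 (Effective Strong Duality).** Let Assumptions 1 and 2 hold, let $x_0$ and $\alpha$ be rational, and suppose $\sigma=\overline V-\alpha>0$. Given $p\ge1$, Algorithm 1 returns a rational $\lambda\ge0$ and a mixture $\pi_{\rm mix}$, with rational weights, of at most two semialgebraic deterministic Markov policies on $\mathcal X\times\{0,1\}$. They satisfy
$$V^{\pi_{\rm mix}}\ge\alpha,\qquad q(\lambda)\le C^\star\le C^{\pi_{\rm mix}}\le q(\lambda)+2^{-p}.$$
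The rational number $l_\lambda-\lambda(1-\alpha)$ is within $2^{-p}$ of $C^\star$. The running time is polynomial in the bit lengths of $x_0,\alpha$ and in
$$\tau\big(N,\ p+O(\log(2N/\sigma))\big).$$

*Proof.* If the algorithm stops in step 2, then $\pi_0$ is feasible and $C^{\pi_0}\le L_0^\star+\varepsilon=q(0)+\varepsilon$.

Otherwise $v_0<\alpha$. All total costs lie in $[0,N+1]$, so
$$\Lambda(1-V^{\pi_\Lambda})\le L^\star_\Lambda+\varepsilon\le N+1+\Lambda(1-\overline V)+\varepsilon.$$
Together with (6), this gives
$$v_\Lambda\ge\overline V-(N+1+2\varepsilon)/\Lambda\ge\overline V-\sigma_0\ge\alpha.$$
The bisection therefore maintains $v_{\underline\lambda}<\alpha\le v_{\overline\lambda}$. Thus $\theta\in(0,1]$, and
$$\alpha\le V^{\pi_{\rm mix}}\le\alpha+\varepsilon/\Lambda.\tag{7}$$

Each $L^\pi_\lambda$ is nondecreasing and $1$-Lipschitz in $\lambda$. Hence
$$L_{\overline\lambda}^{\pi_{\underline\lambda}}\le L_{\underline\lambda}^{\pi_{\underline\lambda}}+\varepsilon\le L^\star_{\underline\lambda}+2\varepsilon\le L^\star_{\overline\lambda}+2\varepsilon.$$
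The same upper bound holds for $\pi_{\overline\lambda}$, and therefore for the mixture. With $\lambda=\overline\lambda\le\Lambda$ and (7),
$$C^{\pi_{\rm mix}}\le L^\star_\lambda+2\varepsilon-\lambda(1-V^{\pi_{\rm mix}})\le q(\lambda)+3\varepsilon.$$

In both cases, weak duality and feasibility give the remaining inequalities. The number $l_\lambda-\lambda(1-\alpha)$ is within $\varepsilon$ of $q(\lambda)$, and hence within $4\varepsilon=2^{-p}$ of $C^\star$.

By (6), $\Lambda\le6(N+3)/\sigma$. The number of calls to Proposition 3.5 and the bit lengths of the multipliers are thus $O(p+\log(2N/\sigma))$. Every call has $B\le2\Lambda$ and uses a model with
$$n\le\lceil\log(18N\Lambda^2/\varepsilon)\rceil=p+O(\log(2N/\sigma)).$$
This proves the time bound. ∎

As in [1], the guarantee concerns exact state feedback. At a rational state the returned input is a vector of algebraic numbers, and (F1) and (F2) evaluate it to any number of bits in polynomial time.

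### C. Several Joint Chance Constraints

Let $\mathcal A_1,\dots,\mathcal A_m$ be semialgebraic safe sets. In this subsection $V^\pi$ and $\alpha$ are vectors in $[0,1]^m$, and the constraint in (2) is read componentwise.

**Theorem 4.2.** Let Assumptions 1 and 2 hold, and let $x_0,\alpha$ be rational. Suppose we are given a power of two $\sigma\le1$ such that some policy has $V^\pi\ge\alpha+\sigma\mathbf 1$. Then one can compute a feasible mixture of at most $m+1$ deterministic Markov policies on $\mathcal X\times\{0,1\}^m$ with cost at most $C^\star+2^{-p}$. The time is polynomial in $2^m$, in the sizes of $x_0,\alpha,\mathcal A_1,\dots,\mathcal A_m$, and in $\tau(N,O(p+\log(2mN/\sigma)))$.

*Proof.* Put
$$\varepsilon=\frac{\sigma2^{-p}}{N+4},\qquad\beta=\alpha+\varepsilon\mathbf 1,\qquad\Lambda=\frac{N+4}{\varepsilon}.$$
Let $C^\circ\le N+1$ be the optimal value at level $\beta$. Mixing any feasible policy with the strictly feasible one, the latter with weight $\varepsilon/\sigma$, shows that $C^\circ\le C^\star+(N+1)\varepsilon/\sigma$.

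Use one bit per safe set, and store a separate function for each $b\in\{0,1\}^m$. The number of real variables is unchanged. The proof of Proposition 3.5 then applies with terminal penalty $\lambda^\top(\mathbf 1-b)$ and $B=N+1+\|\lambda\|_1$. It also estimates $C^\pi=L^\pi_\lambda-\lambda^\top(\mathbf 1-V^\pi)$. For rational $\lambda\in[0,\Lambda]^m$, we thus obtain a policy $\pi$, a rational $c\ge C^\pi$, and a rational vector $0\le v\le V^\pi$ such that
$$c+\lambda^\top(\beta-v)\le\inf_{\pi'}\big[C^{\pi'}+\lambda^\top(\beta-V^{\pi'})\big]+\varepsilon\le C^\circ+\varepsilon.\tag{8}$$

For a level $\gamma$, run the ellipsoid method (F5) on $[0,\Lambda]^m$ with volume threshold $(\varepsilon/m)^m$. Accept a query $\lambda$ if the left side of (8) is at least $\gamma$. Otherwise return the violated inequality $c+(\lambda')^\top(\beta-v)\ge\gamma$ in the variable $\lambda'$.

By (8), a query can be accepted only if $\gamma\le C^\circ+\varepsilon$. Bisection on $\gamma\in[0,N+3]$ therefore finds a level $\gamma\le C^\circ+2\varepsilon$ whose run accepts nothing. Let $(\pi_i,c_i,v_i)$ be the answers in that run, and put
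$$\psi(\lambda)=\min_i\big[c_i+\lambda^\top(\beta-v_i)\big].$$

This function is $m$-Lipschitz in the maximum norm. If it reached $\gamma+\varepsilon$ on the box, it would be at least $\gamma$ on a subcube of side $\varepsilon/m$, contradicting (F5). By linear programming duality, some convex combination $(c,v)$ of the pairs $(c_i,v_i)$ therefore satisfies
$$c+\Lambda\|(\beta-v)^+\|_1=\max_{[0,\Lambda]^m}\psi\le C^\circ+3\varepsilon\le N+4.$$
Since $c\ge0$, this implies $v\ge\beta-\varepsilon\mathbf 1=\alpha$. It also gives $c\le C^\circ+3\varepsilon\le C^\star+2^{-p}$.

Finally, minimize $\sum_i\theta_ic_i$ over probability vectors $\theta$ with $\sum_i\theta_iv_i\ge\alpha$. A basic optimal solution has at most $m+1$ nonzero weights and defines the required mixture. ∎

## V. Examples

Call a bounded function *approximable* if a semialgebraic function uniformly within $2^{-n}$ of it can be computed in time polynomial in $n$. Bounded semialgebraic functions are approximable.

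So is any function that is analytic near a rational box and can be evaluated there to $n$ bits in polynomial time. Its tensor Chebyshev interpolants converge geometrically [15], and polynomially many bits of the samples determine their coefficients to sufficient accuracy; see also [16]. The class is closed under sums, products and finite case distinctions over semialgebraic sets. The piecewise analytic data of the abstract are the functions obtained in this way.

**Proposition 5.1 (Smooth Noise).** Let Assumption 1 hold, with approximable stage and terminal costs that do not depend on $k$ or $N$. Then Assumption 2 holds with a polynomial $\tau$ in each of the following cases.

(a) The density $\rho(\cdot|x,u)$ is Gaussian, with approximable mean $f(x,u)$ and approximable covariance $\Sigma(x,u)\succeq cI$ for a constant $c>0$.

(b) We have $\rho(y|x,u)=\mathbb 1_Y(y)\psi(y,f(x,u))$, where $Y$ is a rational box, $f$ is approximable with values in $[-1,1]^{d_z}$, and $\psi$ is polynomial-time computable and analytic near $Y\times[-1,1]^{d_z}$.

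*Proof.* Clipping the approximations of the costs gives the $\hat\ell_k$.

In case (b), replace $\psi$ by a polynomial approximation, and $f$ by a semialgebraic approximation clipped to the cube. Since $\psi$ is Lipschitz, accuracy $2^{-n-O(1)}$ in both gives (1).

In case (a), consider
$$z=(z_0,z_1,Z_2)=\big((2\pi)^{-d_y/2}(\det\Sigma)^{-1/2},\ f,\ \Sigma^{-1}\big).$$
This vector lies in a fixed cube $[-F,F]^{d_z}$ with $F$ an integer. It is approximable, because inversion and $\det^{-1/2}$ are semialgebraic and Lipschitz near the range of $\Sigma$. The density equals
$$\psi(y,z)=z_0e^{-a(y,z)},\qquad a(y,z)=\tfrac12(y-z_1)^\top Z_2(y-z_1).$$

Choose a cube $Y$ of side $O(n)$ outside which every $\rho(\cdot|x,u)$ has mass at most $2^{-n-1}$. On $Y\times[-F,F]^{d_z}$ we have $|a|=O(n^2)$. A Taylor polynomial of the exponential of degree $O(n^2)$ therefore approximates $\psi$ there to within $2^{-n-2}/\mathrm{vol}(Y)$.

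On the same set, $\psi$ has Lipschitz constant $2^{O(n^2)}$ in $z$. Approximating $z$ to $O(n^2)$ bits, with clipping to its cube, thus adds an error of at most $2^{-n-2}/\mathrm{vol}(Y)$. Let $\hat f$ be this approximation divided by $F$. Collecting powers of $\hat f$ gives (1). ∎

**Corollary 5.2 (Polynomial Time).** For every system as in Proposition 5.1 and every rational $x_0$ and $\alpha<\overline V$, Algorithm 1 computes an exactly feasible, $2^{-p}$-optimal solution of (2). Its running time is polynomial in $N$, $p$, $\log(1/\sigma)$ and the bit lengths of $x_0,\alpha$.

**Example 1 (Unicycle).** The trajectory planning model of [1] has drift $x+3(\cos2\pi u,\sin2\pi u)^\top$ after rescaling the input to $[0,1]$. Its noise is $\mathcal N(0,5I)$, and its cost is quadratic on $[-25,25]^2$. If the restriction to this square is implemented by a saturation $g$, then Proposition 5.1(a) applies after rescaling the cost. Corollary 5.2 therefore holds for every semialgebraic safe set, convex or not.

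**Example 2 (Gridding Needs Exponential Size).** Let $\mathcal X=[0,1]\times[0,2]$, $\mathcal A=[0,1]^2$, $\mathcal U=\{0,1\}$, $N=2$, $x_0\in\mathcal A$ and $\alpha=1/2$. The next state is uniform on $\mathcal A$ if $u=1$, and uniform on $\mathcal X\setminus\mathcal A$ if $u=0$. The only cost is $\ell_1(x,u)=us/3$, where $s$ is the sum of the coordinates of $x$. The density is affine in $u$, so the system is its own exact model and $\sigma=1/2$. Algorithm 1 takes time polynomial in $p$.

For $\lambda=1/3$, the Lagrangian is minimized by $u_0=1$ and $u_1=\mathbb 1_{\{s\le1\}}$. This policy has safety exactly $1/2$. It is therefore optimal, and $C^\pi-C^\star\ge L_\lambda^\pi-L^\star_\lambda$ for every feasible $\pi$.

Now let $\pi$ be feasible, possibly randomized, and let it observe only the cell of the state in a uniform grid of width $1/M$. If $u_0=1$, each of the $M$ cells bisected by the line $s=1$ contributes $1/(18M^3)$ to $L_\lambda^\pi-L^\star_\lambda$, whichever input is used there. If $u_0=0$, the loss is at least $1/18$. Hence
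$$C^\pi-C^\star\ge\frac1{18M^2},$$
and accuracy $2^{-p}$ requires at least $2^p/18$ cells.

**Remark 5.3 (Dimension).** The running time cannot also be polynomial in the dimension unless every #P function is computable in polynomial time. Let $x_1$ be uniform on $\mathcal X=\mathcal A=[0,1]^d$, and let the only cost be the terminal indicator of a rational half-space. Then $C^\star$ is the volume of a knapsack polytope. Polynomially many bits determine this rational number, and computing it is #P-hard [17].

## VI. Conclusions and Future Work

For smooth noise, efficiently approximable data and a positive safety margin in fixed dimension, the policies described in [1] can be computed to $p$ bits in time polynomial in $p$ and the horizon, with no violation of the constraint. Two facts make this possible. Taking an expectation resets the size of the value function, and the nonsmooth function that follows a minimization can still be integrated to high precision.

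The result does not cover the boundary case $\alpha=\overline V$. The polynomial bound also does not cover additive uniform noise or degenerate noise, and so excludes the fishery model of [1]. Extending it to these cases, and replacing quantifier elimination by a practical certified quadrature, are natural next steps.

## Appendix: Results Used

**(F1) Quantifier elimination** [18], [19]. A first-order formula over the reals with a bounded number of free variables and quantifiers can be converted in polynomial time into an equivalent quantifier-free formula. In a bounded number of variables, products, squarefree parts and discriminants of integer polynomials are also computable in polynomial time.

**(F2) Cylindrical decomposition** [18], [19]. In fixed dimension, one can compute in polynomial time a cylindrical algebraic decomposition, with a formula for each cell, in which each of finitely many given semialgebraic sets is a union of cells. In dimension one, the endpoints of the cells can be approximated to $p$ bits in time also polynomial in $p$.

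**(F3) Definable choice** [20, Ch. 6]. From a nonempty bounded semialgebraic subset of $\mathbb R$, choose its least element if there is one, and the midpoint of its leftmost component otherwise. In higher dimension, apply this rule to the first projection and then to successive fibres. In fixed dimension the rule uses a bounded number of quantifiers. By (F1), a semialgebraic selection from a semialgebraic family of nonempty bounded sets is therefore computable in polynomial time.

**(F4) Schottky's theorem** [21, Ch. XII]. There is an absolute constant that bounds $|h|$ on $|\zeta|\le1/2$ for every holomorphic $h$ on the unit disc that omits $0$ and $1$ and has $|h(0)|\le2$.

**(F5) Ellipsoid method** [22, Thm. 3.2.1]. Let a rational box in $\mathbb R^m$ and a rational $\omega>0$ be given. Suppose a procedure either accepts a rational point of the box or returns a linear inequality that the point violates. The central-cut ellipsoid method either finds an accepted point, or certifies that the points of the box satisfying all returned inequalities have volume less than $\omega$. The number and bit lengths of its queries are polynomial in the sizes of the box and $\omega$. Its remaining work is polynomial in these sizes and those of the answers.
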